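# Selecting a Nudge among Many Arms: A Polynomial Sample-Size Penalty for Statistical Query and LASSO Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a balanced factorial experiment with Gaussian errors, a growing number of arms, a fixed number of dosages per arm, $K$ policies, and at least $K^2$ units. If only $s$ marginal effects are nonzero, exhaustive search estimates the policy effects once the total signal-to-noise ratio is well above $s\log K$. I exhibit responses, with $s$ a fixed power of $K$, on which exhaustive search also finds a best policy but the standard alternatives fail. At a signal-to-noise ratio of $s^{1.11}$, a procedure limited to $K^{c\log\log K}$ statistical queries does asymptotically no better than the status quo. Every preconditioned LASSO with that many regressors and a prespecified penalty prunes everything as often as if no policy worked. Two dosages suffice. With enough dosages, the exponent can be any number below $\log_2e\approx1.44$. For detecting that some policy has an effect, I give a variational formula for the threshold exponent. Polynomial-time tests come arbitrarily close to it, and polynomially many statistical queries cannot improve on it.

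## 1. Introduction

A policymaker who crosses $M$ interventions, each at $R$ dosages, has $K=R^M$ policies to compare. Banerjee et al. (2021) propose *treatment variant aggregation* (TVA) for this situation. They write policy effects as sums of marginal effects on a Hasse diagram and assume that few marginal effects are nonzero. The regressors are highly correlated, so they apply the Puffer preconditioner of Jia and Rohe (2015) before selecting marginal effects by LASSO.

Their theory keeps the nonzero marginal effects bounded away from zero while $K=o(\sqrt n)$. Each policy can then be evaluated accurately from its own cell. The larger promise of aggregation concerns effects too small for that: the number of units needed should depend on the number $s$ of marginal effects that matter, and only logarithmically on $K$.

Best subset selection keeps this promise, but it examines about $K^s$ models. Can a practical method keep it? There is reason for hope. The design matrix is known, has a Kronecker product form, and is the same in every experiment of a given shape. Unlimited effort could go into finding the right preconditioner once and for all. With a fixed number of arms, a change of basis does solve the problem up to logarithms.

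This paper shows that with many arms, two broad classes of methods need polynomially more units than exhaustive search. The first class consists of statistical query procedures, which use the data through approximate averages. The second consists of LASSO programs with prespecified regressors and penalties.

For a concrete case, give each arm a low and a high dosage, and let $x_j$ indicate that arm $j$ is high. Consider the response

$$\beta=\delta\,(x_1x_2-x_3x_4)(x_5x_6-x_7x_8)\cdots(x_{M-3}x_{M-2}-x_{M-1}x_M),$$

with the labels of the arms shuffled. Each policy helps by $\delta$, hurts by $\delta$, or does nothing. Each factor doubles the number of nonzero marginal effects. If the regressors were orthogonal, one of the two terms in a factor would explain half of that factor's sum of squares. Here the terms partly cancel, and no product of single-arm contrasts explains more than 46.3% of it. This small deficit compounds over the $M/4$ factors.

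The main step is to show that other statistics cannot make up the deficit when the labels are unknown. This gives three results, all for balanced designs with Gaussian errors, fixed $R$, and $n\ge K^2$.

1. **Policy selection.** At a sample size larger by a power of $K$ than exhaustive search needs, $K^{c\log\log K}$ statistical queries do not suffice to recommend a policy with a non-negligible expected benefit (Proposition 3.1).
2. **LASSO.** At the same sample size, no preconditioner and no list of that many regressors makes the LASSO asymptotically more likely to select something than it is under zero effects. With the ordinary least squares loss, every such list and every fixed penalty gives a worst-case risk that is too large by a power of $K$ (Proposition 3.2).
3. **Detection.** For every sparsity level $s=K^a$, an extension of the quantity that equals 0.462 in the example determines the detection exponent for scans of bounded-degree polynomials. The lower bound also holds for statistical queries. With two dosages, this exponent exceeds that of exhaustive search for every $a<1/2$ (Propositions 4.1 and 4.2).

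The closest earlier work concerns computational limits in sparse regression. Zhang, Wainwright, and Jordan (2014, 2017) construct designs on which polynomial-time sparse estimators (under a complexity assumption) and coordinate-separable penalties miss the optimal rate. Kelner et al. (2021) construct Gaussian designs that defeat preconditioned LASSO, and Kelner et al. (2023) study enlarging the list of regressors. Gupte, Vafa, and Vaikuntanathan (2024), Buhai, Ding, and Tiegel (2024), and Kelner et al. (2024) derive hardness from lattice problems or sparse principal components.

In those lower bounds, the design is built for the purpose or has a hard problem planted in it. Here it is the ordinary saturated regression on dosage dummies and their interactions, and the difficulty lies entirely in the unknown effects. I know of no earlier gap of this kind for that regression. In the same basis, Erginbas et al. (2026) give efficient algorithms for noiseless adaptive queries, under a non-cancellation assumption that the example violates.

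The lower bounds require no complexity conjecture, but they concern the stated classes of methods and not every polynomial-time algorithm. They are asymptotic in the number of arms and involve small effects. They therefore do not conflict with the theory of Banerjee et al. or bear on the findings of their three-arm experiment.

## 2. Treatment Variant Aggregation with Many Arms

### 2.1. Overview and Setup

The marginal effects regression of Banerjee et al. separates across treatment profiles, so I study the profile in which every arm is active. Here $R$ counts the positive dosages, which is one fewer than their $R$. A policy is a vector $k\in\{1,\dots,R\}^M$. Its effect relative to a known status quo is

$$\beta_k=\sum_{\ell\le k}\alpha_\ell ,$$

where $\le$ is the coordinatewise order. Call $\beta\in\mathbb R^K$ the *response*, and let $s(\beta)$ be the number of nonzero marginal effects $\alpha_\ell$. For $R=2$, this is the $2^M$ factorial model with 0/1 dummies and all their interactions.

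**Assumption 1** (Design). $R\ge2$ is fixed and $M\to\infty$. Each policy is assigned to $n/K$ units, and $n\ge K^2$.

**Assumption 2** (Errors). Outcomes are $y_i=\beta_{k(i)}+\epsilon_i$, where the $\epsilon_i$ are independent $N(0,\sigma^2)$ and $\sigma$ is known.

The growth condition of Banerjee et al. implies $n\ge K^2$ for large $n$. Multiplying the cell means by $\sqrt{n/K}/\sigma$ gives the sufficient statistic

$$z=\mu+\xi,\qquad \mu=\frac{\sqrt{n/K}}{\sigma}\,\beta,\qquad \xi\sim N(0,I_K).$$

Unmarked norms are Euclidean. The *strength* of the experiment is its total signal-to-noise ratio,

$$\mathcal E=\|\mu\|^2=\frac n{\sigma^2}\cdot\frac1K\sum_k\beta_k^2 .$$

For a given response, strength is proportional to sample size.

### 2.2. Hidden Bundles

For a set $A$ of arms, let $x_A(k)$ indicate that every arm in $A$ is above its lowest dosage. Fix an even number $b$ and put $L=\lfloor M/b\rfloor$. Draw disjoint sets $A_1,B_1,\dots,A_L,B_L$ of $b/2$ arms each, uniformly at random. The *hidden-bundle response* is

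$$\beta=\delta\prod_{l=1}^L\,(x_{A_l}-x_{B_l}),\qquad \delta>0. \tag{2.1}$$

It has $s=2^L$ nonzero marginal effects, each equal to $\pm\delta$. Its policy effects lie in $\{-\delta,0,\delta\}$, with equally many positive and negative ones. Exchanging $A_1$ and $B_1$ shows that $\beta$ and $-\beta$ have the same distribution.

### 2.3. Exhaustive Search

The following benchmark does not need $n\ge K^2$. Its first claim is standard (Raskutti, Wainwright, and Yu, 2011). Appendix A contains the proofs of all results.

**Proposition 2.1.** *Let $s(\beta)\le s$, and let $\hat\beta$ be the least squares estimate among responses with at most $s$ nonzero marginal effects. For an absolute constant $C$,*

$$K^{-1}\mathrm E\|\hat\beta-\beta\|^2\le C\sigma^2\,\frac{s\log K}{n}.$$

*If $\beta$ has the form (2.1), a policy drawn with probability proportional to $\max(\hat\beta_k,0)^2$ is a best policy with probability at least $1-Cs\log K/\mathcal E$.*

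This estimator uses only sparsity. It does not know that the response consists of bundles.

### 2.4. The Visibility of a Response

For an array $G$ with $m$ indices, define its largest inner product with a product contrast,

$$\|G\|_\otimes=\max\Big|\sum_{j_1,\dots,j_m}G(j_1,\dots,j_m)\,v_1(j_1)\cdots v_m(j_m)\Big|,$$

where the maximum is over complex unit vectors $v_1,\dots,v_m$.

For responses $g_1,\dots,g_D$ on $m$ arms, let $g_1\boxtimes\cdots\boxtimes g_D$ be the array with entries $g_1(k^1)\cdots g_D(k^D)$. Regard it as having $m$ indices, the $j$th being $(k^1_j,\dots,k^D_j)\in\{1,\dots,R\}^D$. The *visibility of order $D$* of a nonzero response $g$ is

$$V_D(g)=\frac{\|g^{\boxtimes D}\|_\otimes^{2/D}}{\|g\|^2}\in(0,1].$$

Thus $V_1(g)$ is the largest share of the sum of squares of $g$ that one product contrast explains. It is the quantity behind the geometric measure of entanglement (Wei and Goldbart, 2003). Visibility multiplies across responses on disjoint sets of arms, and adding an arm that has no effect leaves it unchanged.

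The first lemma shows that visibility controls the overlap between a response and a randomly relabeled copy.

**Lemma 1.** *Let $g\neq0$ be a response on $b$ arms. Let $h$ be the product of $L$ copies of $g$ on disjoint sets among $M\ge bL$ arms, scaled to have norm one. Let $h_\pi$ be $h$ with its arms relabeled by a uniform random permutation. Then for every $D\ge1$,*

$$\mathrm E\,(h\cdot h_\pi)^D\le\binom{M+R^D-1}{M}\,V_D(g)^{DL}.$$

The second lemma computes the visibility of one bundle. Put $\rho=\sqrt{1-1/R}$ and $c_\pm=\sqrt{(1\pm\rho)/2}$.

**Lemma 2.** *For disjoint $A$ and $B$ of size $b/2$, and for every $D$,*

$$V_D(x_A-x_B)=V(R,b):=\max_{u^2+w^2=1}\frac{\big[(c_+u+c_-w)^b-(c_+u-c_-w)^b\big]^2}{2(1-\rho^b)},$$

*where $u$ and $w$ are real. Moreover,*

$$V(R,2)=\tfrac12,\qquad V(R,4)\le\frac{11+5\sqrt5}{48}<2^{-1.113},\qquad \lim_{R\to\infty}V(R,b)=\Big(1-\frac1b\Big)^{b-1}.$$

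Define $\theta_R=\sup_{b\text{ even}}\log_2\big(1/V(R,b)\big)$. By Lemma 2,

$$\theta_R>1.113\quad\text{for every }R\ge2,\qquad \liminf_{R\to\infty}\theta_R\ge\log_2e>1.44 .$$

**Assumption 3** (Intermediate strength). Fix $\theta\in(1,\theta_R)$ and an even $b$ with $V(R,b)<2^{-\theta}$. The response is drawn as in (2.1), with $\delta$ chosen so that $\mathcal E=s^\theta$.

Here $s$ is of order $K^{1/(b\log_2R)}$. The strength therefore exceeds $s\log K$ by a power of $K$. By Proposition 2.1, exhaustive search has vanishing relative error and selects a best policy with probability tending to one.

## 3. Performance of Alternative Methods

### 3.1. Statistical Queries

A *query* is a function $\psi(k,y)$ of one unit's policy and outcome. Let $\mathrm E_\beta\psi$ be its expectation for a randomly chosen unit, and let $\mathrm{sd}_0(\psi)<\infty$ be its standard deviation when $\beta=0$. An answer is *valid* if it is within one standard error, $\mathrm{sd}_0(\psi)/\sqrt n$, of $\mathrm E_\beta\psi$.

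A statistical query procedure sees only valid answers to its queries. It may choose the queries adaptively, randomize, and compute without limit between them. It may also know every parameter in Assumption 3.

The model is due to Kearns (1998), and the variance-scaled tolerance follows Feldman et al. (2017). It covers gradient methods, boosting, and searches over splits or contrasts, insofar as their guarantees tolerate an error of one standard error in each average.

**Proposition 3.1.** *Under Assumptions 1–3, there are $c>0$ and a rule giving valid answers such that the following holds uniformly over procedures that make at most $K^{c\log\log K}$ queries. If the procedure recommends a policy $\hat k$ and reports an estimate $\hat\beta$, then*

$$\mathrm E\,\beta_{\hat k}=o(\delta),\qquad \mathrm E\|\hat\beta-\beta\|^2\ge(1-o(1))\,\|\beta\|^2 .$$

*The expectations include the draw of the bundles.*

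To first order, the recommendation is no better than the status quo, and the estimate is no better than zero.

**Remark 1.** The obstacle is the number of queries and not their accuracy. Take the queries $y\,h_\pi(k)$, one for each relabeling of the normalized response. The largest answer identifies a response whose correlation with $\beta$ is at least $1-2/\sqrt{\mathcal E}$. This uses $M!=K^{O(\log\log K)}$ queries, so the query bound is sharp for this family up to the value of $c$.

### 3.2. Preconditioned LASSO

For the LASSO, the failure can be shown under the actual sampling noise. Let $W$ be any matrix of regressors, with columns $w_1,\dots,w_N\in\mathbb R^K$, and let $F$ be any preconditioner. Consider

$$\hat a\in\operatorname*{argmin}_{a\in\mathbb R^N}\ \tfrac12\|F(z-Wa)\|^2+\sum_{j=1}^N\lambda_j|a_j|,\qquad \hat\beta=\sigma\sqrt{K/n}\;W\hat a. \tag{3.1}$$

The selection step of TVA is the case in which $W$ holds the marginal effects regressors and $F$ is the Puffer transformation. Other choices of $W$ include wavelet bases and the indicators of all rectangular pools.

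**Proposition 3.2.** *Under Assumptions 1–3, there is $c>0$ such that the following holds uniformly over $N\le K^{c\log\log K}$ and over all $W$, $F$, and $\lambda_j\ge0$ fixed before the bundles and outcomes are drawn.*

*(i) The probability that $a=0$ solves (3.1) differs by $o(1)$ from the same probability when $\beta=0$.*

*(ii) If $F=I$, then for large $M$,*

$$\sup_{\beta:\ s(\beta)\le s}K^{-1}\mathrm E\|\hat\beta-\beta\|^2\ \ge\ \sigma^2\,\frac{s^\theta}n .$$

Part (i) applies to the tuning that Banerjee et al. favor, which guards against false positives. A program that prunes everything 95% of the time when no policy works also does so about 95% of the time under Assumption 3. Part (ii) shows that, with the ordinary loss, accepting false positives does not restore the rate of Proposition 2.1.

**Remark 2.** Many arms are needed for a polynomial gap. A step function on $R$ dosages has at most $1+\lceil\log_2R\rceil$ nonzero Haar coefficients. Thresholding in the tensor Haar basis therefore loses at most a factor of order $(1+\lceil\log_2R\rceil)^M$ relative to Proposition 2.1. This is a power of $\log K$ when $M$ is fixed.

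**Remark 3.** Complexity is measured throughout by the number of nonzero marginal effects. The number of pools that they generate can be larger. For (2.1) it is $s^2$, counting the pruned pool.

## 4. The Threshold for Detecting an Effect

Visibility also gives an upper bound. Consider testing $\beta=0$ against all responses with $s(\beta)\le K^a$, where $0<a<1$. Define

$$\tau_D(a)=\sup\left\{\frac{\log\big(1/V_D(g)\big)}{\log R^m}:\ m\ge1,\ \ g\ne0\text{ on }m\text{ arms},\ \ s(g)\le R^{am}\right\},$$

and let $\tau(a)=\inf_{D\ge1}\tau_D(a)$.

For an integer $C$, a *polynomial scan of order $C$* evaluates at most $K^C$ complex polynomials $f_j$ of degree at most $C$. Their arguments are $z$ and, optionally, independent auxiliary Gaussian variables. They are normalized so that $\mathrm E_0|f_j|^2\le1$. The scan rejects when $\max_j|f_j|>K^{1/C}$.

**Proposition 4.1.** *Suppose Assumptions 1 and 2 hold, and fix $a\in(0,1)$ and $\varepsilon>0$.*

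*(i) There is a polynomial scan of fixed order, computable with $K^{O(1)}$ arithmetic operations, whose size tends to zero and whose power tends to one uniformly over $s(\beta)\le K^a$ and $\mathcal E\ge K^{\tau(a)+\varepsilon}$.*

*(ii) For every $C$, there are distributions over responses with $s(\beta)\le K^a$ and $\mathcal E=K^{\tau(a)-\varepsilon}$ against which every polynomial scan of order $C$ has power tending to zero. Against the same distributions, and for a suitable rule giving valid answers, the power of any test using at most $K^C$ statistical queries exceeds its size by $o(1)$.*

Exhaustive search detects all these responses at a strength of order $K^a\log K$, as the proof of Proposition 2.1 shows. I do not have a closed form for $\tau$, but Lemma 2 separates it from $a$.

**Proposition 4.2.** *For every $R\ge2$, $\tau(a)\le1/2$ for all $a$, and $\tau(a)\ge1.11a$ when $a\le1/(4\log_2R)$. For $R=2$ and every $a<1/2$,*

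$$\tau(a)\ge a+0.11\min\{a,\tfrac12-a\}.$$

With two dosages, the gap thus appears at every sparsity exponent below $1/2$.

## 5. Conclusion

Sparse marginal effects make a large factorial experiment statistically manageable. With many arms, statistical query procedures of polynomial size and the LASSO programs studied here cannot obtain the full benefit. The loss comes from partial cancellation within small bundles of arms whose membership is unknown. No amount of advance work on the design matrix removes it for these methods.

A guarantee at the rate $s\log K$ for such methods therefore needs an assumption beyond sparsity, such as a limit on cancellation or prior knowledge of which arms interact. It remains open to compute $\tau$, to find the corresponding exponent for estimation, and to extend the lower bound to all polynomial-time algorithms under a standard complexity assumption.

## Appendix A. Proofs

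**Proof of Proposition 2.1.** Work on the scale of $z$. Let $P_S$ project onto the span of the marginal effects regressors in $S$, and put $Z=\max_{|S|\le2s}\|P_S\xi\|$. A chi-squared tail bound and a union bound give $\mathrm EZ^2\le Cs\log K$, and $Z^2\le Cs\log K$ with probability at least $1-1/K$.

Since $\hat\mu$ fits at least as well as $\mu$,

$$\|\hat\mu-\mu\|^2\le2\,\xi\cdot(\hat\mu-\mu)\le2Z\|\hat\mu-\mu\|.$$

This proves the risk bound. It also shows that $\|\hat\mu\|$ separates $\mu=0$ from all $s$-sparse responses whose strength is a large multiple of $s\log K$.

For (2.1), put $e=\|\hat\beta-\beta\|/\|\beta\|$. A policy that is not best has $\beta_k\le0$, so these policies have total weight at most $e^2\|\beta\|^2$. If $e\le1/4$, the positive part of $\hat\beta$ has norm at least $(2^{-1/2}-1/4)\|\beta\|\ge\|\beta\|/4$. The conditional probability of a mistake is then at most $16e^2$. That bound is trivial if $e>1/4$, which includes the case in which $\hat\beta$ has no positive entry and a policy is chosen arbitrarily. Taking expectations finishes the proof. ∎

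**Proof of Lemma 1.** View $H=h^{\boxtimes D}$ as a vector in $(\mathbb C^{R^D})^{\otimes M}$. Relabeling the arms permutes the $M$ factors, and $(h\cdot h_\pi)^D=\langle H,H_\pi\rangle$. The average of the permutation operators is the projection onto the symmetric tensors. By Schur's lemma, this projection equals

$$\binom{M+R^D-1}{M}\int(vv^*)^{\otimes M}\,dv,$$

where $dv$ is the uniform probability measure on the unit sphere of $\mathbb C^{R^D}$. See Harrow (2013); the identity also underlies the postselection technique of Christandl, König, and Renner (2009). Hence

$$\mathrm E(h\cdot h_\pi)^D=\binom{M+R^D-1}{M}\int|\langle H,v^{\otimes M}\rangle|^2\,dv .$$

The inner product factors over the copies of $g$ and the unused arms. Each copy contributes at most $V_D(g)^{D/2}$ in modulus, and each unused arm contributes at most one. ∎

**Proof of Lemma 2.** *Step 1: a basis with nonnegative coefficients.* On one arm, the normalized constant vector and the normalized indicator of dosages above the lowest have inner product $\rho$. They can therefore be written as $c_+e_0-c_-e_1$ and $c_+e_0+c_-e_1$ for orthonormal $e_0,e_1$. Use these vectors on the arms of $A$, and reverse the sign of $e_1$ on the arms of $B$. The normalized response $x_A-x_B$ becomes

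$$G=\frac{(c_+e_0+c_-e_1)^{\otimes b}-(c_+e_0-c_-e_1)^{\otimes b}}{\sqrt{2(1-\rho^b)}} .$$

This array is symmetric. Its entries are nonnegative, because terms with an even number of factors $e_1$ cancel and the others add. Orthogonal changes of basis within arms do not affect visibility.

*Step 2: independence of $D$.* This step is the additivity argument of Zhu, Chen, and Hayashi (2010). For any array $Y$ with $b$ indices and any unit vectors $v_1,\dots,v_b$,

$$\Big|\sum_jG(j)\sum_iY(i)\prod_{m=1}^bv_m(j_m,i_m)\Big|\le\|Y\|_\otimes\sum_jG(j)\prod_{m=1}^b\|v_m(j_m,\cdot)\|\le\|Y\|_\otimes\|G\|_\otimes .$$

Induction gives $\|G^{\boxtimes D}\|_\otimes\le\|G\|_\otimes^D$, and products of maximizers give equality. So $V_D=\|G\|_\otimes^2$.

Since $G\ge0$, the maximum defining $\|G\|_\otimes$ is attained at real vectors. A symmetric multilinear form on a real Euclidean space attains its norm with all arguments equal (Banach, 1938). Taking every argument to be $ue_0+we_1$ gives the formula for $V(R,b)$.

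*Step 3: evaluation.* For $b=2$, the objective is $2u^2w^2$, with maximum $1/2$. For $b=4$, put $t=u^2-w^2$. The identity $(p+q)^4-(p-q)^4=8pq(p^2+q^2)$ gives

$$V(R,4)=\max_{0\le t\le1}\frac{(1-t^2)(1+\rho t)^2}{2(1+\rho^2)},$$

since negative values of $t$ do no better.

If $t\ge2^{-1/2}$, Cauchy–Schwarz bounds the objective by $(1-t^4)/2\le3/8$. If $t\le2^{-1/2}$, its derivative in $\rho$ has the sign of $t-\rho$, which is nonpositive for $\rho\ge2^{-1/2}$. The objective is then at most $(1-t^2)(1+t/\sqrt2)^2/3$. This function is maximized at $t=(\sqrt5-1)/(2\sqrt2)$, where it equals $(11+5\sqrt5)/48=0.46209\ldots$

Finally, as $\rho\to1$ with $b$ fixed, the objective converges uniformly to $b\,u^{2b-2}w^2$. Its maximum is $(1-1/b)^{b-1}$. ∎

The next lemma collects the consequences of a small overlap. Parts (b) and (c) follow the methods of Feldman et al. (2017), Kunisky, Wein, and Bandeira (2019), and Brennan et al. (2021).

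**Lemma A.1.** *Let $\mu$ be a random vector with finitely many values, all satisfying $\|\mu\|^2=\mathcal E$. Let $\tilde\mu$ be an independent copy, let $D\ge2$ be even, and suppose that*

$$\omega:=\big(\mathrm E(\mu\cdot\tilde\mu)^D\big)^{1/D}\le1.$$

*(a) For fixed $w$ and $t>0$, $\mathrm P(|w\cdot\mu|>t\|w\|)\le(\omega/t^2)^{D/2}$ and $\mathrm E(w\cdot\mu)^2\le\omega\|w\|^2$.*

*(b) If $n\ge K^2$, then for each fixed query $\psi$, the answer $\mathrm E_0\psi$ is invalid with probability at most $(2\omega)^{D/2}$.*

*(c) If $f$ is a real polynomial of degree at most $D$, then $|\mathrm Ef(\mu+\xi)|\le e^{\omega/2}\big(\mathrm Ef(\xi)^2\big)^{1/2}$.*

**Proof.** Let $U,\tilde U$ be independent copies of a random vector with finitely many values in a real Hilbert space. For any fixed unit vector $q$,

$$\mathrm E\langle q,U\rangle^D=\langle q^{\otimes D},\mathrm EU^{\otimes D}\rangle\le\|\mathrm EU^{\otimes D}\|=\big(\mathrm E\langle U,\tilde U\rangle^D\big)^{1/2}. \tag{A.1}$$

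Part (a) follows from (A.1) with $U=\mu$, by the inequalities of Markov and Jensen.

For (b), first note that

$$\omega^2\ge\mathrm E(\mu\cdot\tilde\mu)^2=\|\mathrm E\mu\mu^\top\|_F^2\ge\mathcal E^2/K,$$

because $\mathrm E\mu\mu^\top$ has trace $\mathcal E$. Let $P_\beta$ be the law of one unit's policy and outcome, and take $U=\sqrt n\,(dP_\beta/dP_0-1)\in L^2(P_0)$. A Gaussian integral gives

$$\langle U,\tilde U\rangle=\frac nK\sum_k\big[\exp(K\mu_k\tilde\mu_k/n)-1\big].$$

Each exponent has modulus at most $K\mathcal E/n\le1$. Since $|e^t-1-t|\le t^2$ for $|t|\le1$,

$$|\langle U,\tilde U\rangle-\mu\cdot\tilde\mu|\le K\mathcal E^2/n\le\mathcal E^2/K\le\omega .$$

Thus $\mathrm E\langle U,\tilde U\rangle^D\le(2\omega)^D$. For a nonconstant query, take $q=(\psi-\mathrm E_0\psi)/\mathrm{sd}_0(\psi)$. The answer $\mathrm E_0\psi$ is invalid exactly when $|\langle q,U\rangle|>1$, so (A.1) gives the claim. For a constant query the answer is always valid.

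For (c), expand $f$ in the orthonormal Hermite polynomials $H_\nu$, which satisfy $\mathrm E_\xi H_\nu(\mu+\xi)=\mu^\nu/\sqrt{\nu!}$. Then apply Cauchy–Schwarz and

$$\sum_{|\nu|\le D}\frac{(\mathrm E\mu^\nu)^2}{\nu!}=\sum_{d=0}^D\frac{\mathrm E(\mu\cdot\tilde\mu)^d}{d!}\le e^\omega .$$

Auxiliary Gaussian variables are covered by appending zeros to $\mu$. ∎

**Proof of Proposition 3.1.** Let $D$ be the largest even integer with $R^D\le M$. For large $M$, we have $D\ge c_1\log\log K$ with $c_1=c_1(R)>0$. The binomial coefficient in Lemma 1 is at most $4^M\le K^2$. Lemmas 1 and 2 therefore give

$$\omega\le K^{2/D}\big(2^\theta V(R,b)\big)^L .$$

Since $2^\theta V(R,b)<1$ and $L$ is of order $\log K$, there is $\eta>0$ such that $9\omega\le K^{-\eta}$ for large $M$. With $c=\eta c_1/8$,

$$K^{c\log\log K}\,(9\omega)^{D/4}\to0. \tag{A.2}$$

Answer each query by $\mathrm E_0\psi$ when that is valid, and by $\mathrm E_\beta\psi$ otherwise. Fix the procedure's random seed, and consider the run in which every answer is $\mathrm E_0\psi$. Its queries and its outputs $k^0$ and $\beta^0$ do not depend on the bundles.

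Let $\mathcal G$ be the event that all the answers in this run are valid for both $\beta$ and $-\beta$. By Lemma A.1(b) and (A.2), $\mathrm P(\mathcal G)\to1$, uniformly in the seed. On $\mathcal G$, the actual outputs are $k^0$ and $\beta^0$. Both $\mathcal G$ and the distribution of $\beta$ are invariant under a change of sign, so

$$\mathrm E[\beta_{k^0}1_{\mathcal G}]=0,\qquad \mathrm E\big[\|\beta^0-\beta\|^21_{\mathcal G}\big]\ge\|\beta\|^2\,\mathrm P(\mathcal G).$$

Since $|\beta_k|\le\delta$ for every $k$, both claims follow by averaging over the seed. ∎

**Proof of Proposition 3.2.** Use the same $D$, $\omega$, and $c$.

*Part (i).* The vector $a=0$ solves (3.1) exactly when $|w_j^\top F^\top Fz|\le\lambda_j$ for all $j$. After discarding trivial constraints, this event has the form $\{q_i\cdot z\le t_i\text{ for all }i\}$, with at most $2N$ fixed unit vectors $q_i$. By Lemma A.1(a),

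$$\mathrm P\Big(\max_i|q_i\cdot\mu|>\omega^{1/4}\Big)\le2N\omega^{D/4}\to0 .$$

Nazarov's inequality (Chernozhukov, Chetverikov, and Kato, 2017) states that if $Y$ is a centered Gaussian vector in $\mathbb R^p$ with unit variances, then for all $t\in\mathbb R^p$ and $u>0$,

$$\mathrm P(Y_i\le t_i+u\ \ \forall i)-\mathrm P(Y_i\le t_i\ \ \forall i)\le u\big(\sqrt{2\log p}+2\big).$$

Apply it to $Y_i=q_i\cdot\xi$. Whenever $\max_i|q_i\cdot\mu|\le\omega^{1/4}$, the shift by $\mu$ changes the probability of the event by at most $\omega^{1/4}(\sqrt{2\log 2N}+2)$. This tends to zero.

*Part (ii).* Let $\mathcal C=\{r:|w_j\cdot r|\le\lambda_j\ \forall j\}$, and let $\Pi$ be Euclidean projection onto $\mathcal C$. The optimality conditions give $W\hat a=z-\Pi(z)$. On the scale of $z$, the claim is that the worst-case risk is at least $\mathcal E=s^\theta$. If the risk at zero is that large, there is nothing to prove. So assume that $\mathrm E\|\xi-\Pi(\xi)\|^2<\mathcal E$.

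Define the nonrandom matrix $J=\mathrm E[\Pi(\xi)\xi^\top]$. The coordinates of $\xi$ are orthonormal random variables, so Bessel's inequality gives

$$\|I-J\|_F^2\le\mathrm E\|\xi-\Pi(\xi)\|^2<\mathcal E,\qquad \|J^\top w_j\|^2\le\mathrm E\big(w_j\cdot\Pi(\xi)\big)^2\le\lambda_j^2 .$$

Draw $\mu$ as in Assumption 3. Applying Lemma A.1(a) to the rows of $I-J$ and to the vectors $J^\top w_j$ gives

$$\mathrm E\|(I-J)\mu\|^2\le\omega\mathcal E,\qquad \mathrm P\big(3J\mu\notin\mathcal C\big)\le N(9\omega)^{D/2}\to0 .$$

Hence some realization satisfies both $\|(I-J)\mu\|\le\sqrt{\mathcal E}/2$ and $r_0:=3J\mu\in\mathcal C$. With $u=\mu/\|\mu\|$, it follows that $u\cdot r_0\ge\tfrac32\sqrt{\mathcal E}$.

Now examine the estimator at a large multiple of this signal, as in Oymak and Hassibi (2016). If the mean is $Tu$, the estimation error is $\xi-r$, where $r=\Pi(Tu+\xi)$. Expanding $\|Tu+\xi-r\|^2\le\|Tu+\xi-r_0\|^2$ yields

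$$u\cdot(\xi-r)\le u\cdot(\xi-r_0)+\frac{\|\xi-r_0\|^2}{2T}.$$

The expectation of the right side is at most $-\sqrt{\mathcal E}$ once $T$ is large. The risk at $Tu$ is then at least $\mathcal E$, and $Tu$ has $s$ nonzero marginal effects. ∎

**Proof of Proposition 4.1.** Gaussian hypercontractivity states that a polynomial $f$ of degree at most $C$ satisfies $\|f\|_{L^p}\le p^{C/2}\|f\|_{L^2}$ for $p\ge2$. Fix an even $p>C(C+1)$. By Markov's inequality and a union bound, every scan of order $C$ has size $O(K^{C-p/C})=o(1)$.

*Part (i).* Choose $D$ with $\tau_D(a)\le\tau(a)+\varepsilon/2$. By the definition of $\tau_D$, every alternative in (i) satisfies

$$\|\mu^{\boxtimes D}\|_\otimes=\big(\mathcal E\,V_D(\beta)\big)^{D/2}\ge K^{\varepsilon D/4}.$$

Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_D$, with average $\bar\zeta$, and set $z_d=z+\sqrt D(\zeta_d-\bar\zeta)$. These vectors are independent $N(\mu,DI_K)$.

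Choose a finite set $\mathcal N$ of unit vectors in $\mathbb C^{R^D}$ such that $\max_{v\in\mathcal N}|\sum_jv_jw_j|\ge R^{-\varepsilon D/16}\|w\|$ for all $w$. Its size does not depend on $M$. Scan the polynomials

$$f_{v_1,\dots,v_M}=D^{-D/2}\sum_j(z_1\boxtimes\cdots\boxtimes z_D)(j)\prod_{m=1}^Mv_m(j_m),\qquad v_1,\dots,v_M\in\mathcal N .$$

Each has degree $D$, has second moment one under $\beta=0$, and can be evaluated in polynomial time. There are $|\mathcal N|^M=K^{O(1)}$ of them. Replacing the maximizing vectors by members of $\mathcal N$, one at a time, shows that

$$\max|f_{v_1,\dots,v_M}|\ge D^{-D/2}K^{-\varepsilon D/16}\,\|z_1\boxtimes\cdots\boxtimes z_D\|_\otimes .$$

For any fixed seminorm $\nu$ on $\mathbb R^K$,

$$\mathrm P\big(\nu(z_d)<\nu(\mu)/M\big)\le\sup_{t\ge0}\mathrm P\big(|N(1,t^2)|<1/M\big)=O(1/M).$$

The first inequality uses a linear functional that is dominated by $\nu$ and equals $\nu(\mu)$ at $\mu$. The second holds because the densities of $N(1,t^2)$ are uniformly bounded on $[-1/2,1/2]$.

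The product norm is a seminorm in each $z_d$ when the other arguments are fixed. Replace $\mu$ by $z_d$ in one position at a time. With probability $1-O(D/M)$,

$$\|z_1\boxtimes\cdots\boxtimes z_D\|_\otimes\ge M^{-D}\|\mu^{\boxtimes D}\|_\otimes .$$

The largest polynomial then exceeds $K^{\varepsilon D/8}$ in modulus for large $M$. Any integer $C\ge\max\{D,\ \log_R|\mathcal N|,\ 8/(\varepsilon D)\}$ gives the required scan.

*Part (ii).* With $p$ as above, choose an even $D\ge Cp$ such that $\varepsilon D/4>C$. Since $\tau_D(a)\ge\tau(a)$, there is a response $g$ on some number $b$ of arms with

$$s(g)\le R^{ab},\qquad V_D(g)\le R^{-b(\tau(a)-\varepsilon/4)}.$$

Multiply $L=\lfloor M/b\rfloor$ copies of $g$ on disjoint sets of arms, relabel the arms at random, and scale to strength $K^{\tau(a)-\varepsilon}$. The result has $s(g)^L\le K^a$ nonzero marginal effects. Since $D$ and $b$ are fixed, Lemma 1 gives, for large $M$,

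$$2\omega\le2K^{\tau(a)-\varepsilon}(M+1)^{R^D/D}\,V_D(g)^L\le K^{-\varepsilon/2}.$$

Apply Lemma A.1(c) to $|f_j|^p$, which is a real polynomial of degree at most $D$. By hypercontractivity, its expectation under this alternative is bounded by a constant depending only on $C$ and $p$. The scan therefore has power $O(K^{C-p/C})=o(1)$.

For statistical queries, use the answering rule from the proof of Proposition 3.1. By Lemma A.1(b), the run differs from the run under $\beta=0$ with probability at most $K^{C-\varepsilon D/4}=o(1)$. ∎

**Proof of Proposition 4.2.** Take $D=2$ and $v_j(i,i')=R^{-1/2}1\{i=i'\}$ on each of $m$ arms. This gives $V_2(g)\ge R^{-m/2}$ for every $g$, so $\tau(a)\le1/2$.

For the lower bounds, multiply $L_4$ bundles of size four and $L_2$ bundles of size two, on $m\ge4L_4+2L_2$ arms. By Lemma 2, the product $g$ satisfies, for every $D$,

$$s(g)=2^{L_4+L_2},\qquad V_D(g)\le2^{-1.11L_4-L_2}.$$

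If $a\le1/(4\log_2R)$, take $L_4=\lfloor am\log_2R\rfloor$ and $L_2=0$. Letting $m\to\infty$ gives $\tau_D(a)\ge1.11a$.

If $R=2$ and $1/4\le a<1/2$, take $L_4=\lfloor(\tfrac12-a)m\rfloor$ and $L_2=\lfloor(2a-\tfrac12)m\rfloor$. Then $4L_4+2L_2\le m$ and $L_4+L_2\le am$. Letting $m\to\infty$ gives $\tau_D(a)\ge a+0.11(\tfrac12-a)$.

Both bounds hold for every $D$, and hence for $\tau(a)$. ∎
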